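# Asymptotically minimal inputs for approximate intrinsic formation of unlabeled agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many inputs a stabilizable linear multi-agent system needs in order to hold every formation of $N$ interchangeable agents in the unit cube of $\mathbb R^d$, within a tolerance $\varepsilon$ in the maximum norm. With prescribed labels, all $Nd$ inputs are needed. Without labels, for fixed $d$ and $\varepsilon\to0$, the answer is
$$(1+o(1))\log_q\binom{N+q^d}{N},\qquad q=\lceil 1/(2\varepsilon)\rceil,$$
uniformly in $N$, up to an additive term that depends on the system matrix and is at most $d$ for connected Laplacian networks. For the forward problem, we prove the lower bound for arbitrary control laws. For the inverse problem, we attain it with one intrinsic linear quadratic design, in which only the initial state of the exogenous system depends on the formation. The minimal dimension of that exogenous system obeys the same law.

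**Keywords:** multi-agent system, intrinsic formation control, exogenous system, unlabeled formation, minimal number of inputs

## 1 Introduction

Formation control steers a group of agents to a prescribed geometric pattern [1]. When the group is large, it is desirable to use far fewer control signals than agents and to leave the rest to their interactions.

In the intrinsic approach, no formation error is fed to the controller. This approach has produced regular polyhedra [2,3] and two-color patterns in leader-follower networks [4]. Xu, Zhou, Wang and Hu [5] extended it to almost arbitrary formations by adding an exogenous system to a linear quadratic problem. They showed that the steady states fill at most a subspace determined by the input matrix $B$, and they sought one $B$ of minimal rank for a whole collection of formations. However, each of their formations is a vector that assigns a position to each agent. For the collection of all formations the rank is then $Nd$, and nothing is saved.

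A geometric pattern does not specify which agent stands where. This freedom has been used in path planning [6] and swarm shape control [7], where the robots are individually actuated. Work on systems with few inputs has concerned other tasks, such as controllability [8], which does not require holding a state, or the affine images of one configuration [9]. We know of no earlier bound on the number of inputs needed to hold all unlabeled shapes.

In this paper we show how far the input count of [5] can be lowered by allowing relabeling and a tolerance. Divide the unit cube into $M=q^d$ equal cubes, where $q=\lceil1/(2\varepsilon)\rceil$. For every connected Laplacian network, as $N\to\infty$ and $\varepsilon\to0$ at any relative speed, the minimal number of inputs is asymptotic to $\log_q\binom{N+M}{N}$. For $N=M$ this is $(2d+o(1))N/\log_2N$. As in [5], one input may act on many agents, and collisions are not modeled.

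The lower bound is a packing argument of the kind used to compare widths with entropy [10]. The main work is to show that a single linear subspace attains it. For crowded formations we greedily remove sumsets. This follows the idea behind decompositions of graphs into complete bipartite graphs [11,12], and adapts to multisets a count of Erdős and Harzheim [13,14]. For sparse formations we impose random linear constraints, analyze them by Kaufman's energy method for projections [15], and absorb the failed constraints using Kashin's theorem [16].

Section 2 states the problem, and Section 3 proves the lower bound. Section 4 constructs the matching design. Section 5 evaluates the result in three cases. Table 1 collects the notation.

**Table 1** Notations

| Notations | Definitions |
|---|---|
| $\lVert\cdot\rVert_1,\ \lVert\cdot\rVert_2,\ \lVert\cdot\rVert_\infty$ | Sum, Euclidean and maximum norms |
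| $q,\ M$ | $\lceil1/(2\varepsilon)\rceil$ and $q^d$, where $0<\varepsilon\le1/4$ |
| $\alpha(A)$ | Largest geometric multiplicity of an eigenvalue of $A$ with nonnegative real part (zero if there is none) |
| List | Finite sequence, with repetitions allowed |

## 2 Problem formulation

Fix $d\ge1$. Let $x_i\in\mathbb R^d$ be the state of agent $i$, and stack the states into $x\in\mathbb R^n$, $n=Nd$. The dynamics are
$$\dot x=Ax+Bu.\tag{1}$$
A connected undirected network with positive weights and Laplacian $L$ has $A=-L\otimes I_d$ and $\alpha(A)=d$. Following [5], the input is generated by an exogenous system with state $w\in\mathbb R^k$,
$$\dot w=F_1x+F_2w+Gv,\qquad u=Hw+Kv,\tag{2}$$
and $v$ minimizes
$$\bar J=\tfrac12\int_0^\infty\big(x^\top Qx+\|v\|_2^2\big)\,dt,\qquad Q\succeq0.\tag{3}$$

We compare formations up to a permutation $\pi$ of the agents:
$$\operatorname{dist}(x,x')=\min_\pi\max_i\|x_i-x'_{\pi(i)}\|_\infty .$$

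**Definition 1.** An input matrix $B$ is *universal* if $(A,B)$ is stabilizable and, for every $x_{df}\in[0,1]^n$, some initial state and locally integrable input give
$$\limsup_{t\to\infty}\operatorname{dist}(x(t),x_{df})\le\varepsilon.\tag{4}$$
A design $(B,F_1,F_2,G,H,K,Q)$ is *universal* if (1)–(2) is stabilizable by $v$, all optimal trajectories $(x,w)$ converge, and for every $x(0)$ and $x_{df}\in[0,1]^n$ some $w(0)$ makes the optimal trajectory satisfy (4).

Let $m^*(A,\varepsilon)$ be the least rank of a universal input matrix, and let $k^*(A,\varepsilon)$ be the least $k$ in a universal design. We compare both with
$$\Lambda=\log_q\binom{N+M}{N}=\sum_{R=1}^Nc(R),\qquad c(R)=\frac{\ln(1+M/R)}{\ln q}.\tag{5}$$

## 3 Forward problem: limits on the steady states

### 3.1 Maximal steady-state space

The maximal steady-state space of [5] is $\mathcal V=\{x:Ax\in\operatorname{Im}(B)\}$. It also constrains trajectories that do not converge. Call a formation *separated* if any two of its points either coincide or are more than $2\varepsilon$ apart.

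**Lemma 1** (Holding a formation). If $(A,B)$ is stabilizable, then $\dim\mathcal V=\operatorname{rank}(B)$. If a trajectory of (1) satisfies (4) for a separated $x_{df}$, then some $x\in\mathcal V$ has $\operatorname{dist}(x,x_{df})\le\varepsilon$.

*Proof.* Stabilizability gives $\operatorname{Im}(A)+\operatorname{Im}(B)=\mathbb R^n$. Thus $A$ induces a surjection onto $\mathbb R^n/\operatorname{Im}(B)$ with kernel $\mathcal V$, which proves the first claim.

Choose $\varepsilon'>\varepsilon$ so that the closed $\varepsilon'$-balls around the distinct points of $x_{df}$ are disjoint. For large $t$ every agent lies in one of these balls, and by continuity it stays in the same one. Hence (4) holds with one fixed permutation. The averages $\hat x_T=T^{-1}\int_0^Tx\,dt$ therefore have a limit point $x$ with $\operatorname{dist}(x,x_{df})\le\varepsilon$. Since
$$\frac{x(T)-x(0)}{T}-A\hat x_T\in\operatorname{Im}(B)$$
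and the trajectory is bounded, $x\in\mathcal V$. ∎

**Remark 1.** Neither relaxation helps alone. If $f\ne0$ is orthogonal to $\mathcal V$, then $f^\top x$ ranges over an interval of length $\|f\|_1$ on $[0,1]^n$. So some labeled formation is at least $1/2$ away from $\mathcal V$, and prescribed labels force rank $Nd$. Relabeling with zero tolerance also forces rank $Nd$, since finitely many proper subspaces cannot cover a cube.

### 3.2 Lower bound

**Theorem 1** (Necessary inputs and exogenous states). For every $\eta\in(0,1)$ there is $\varepsilon_0(d,\eta)>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $N\ge1$ and all $A$,
$$m^*\ge(1-\eta)\Lambda,\qquad k^*\ge(1-\eta)\Lambda-\alpha(A).$$

*Proof.* Suppose that a subspace $\mathcal X$ contains, for each separated formation in the cube, a vector within distance $\varepsilon$ of it. Fix $\theta\in(0,1)$ with $(1-\theta)^d>1-\eta$. The unit cube contains a grid with spacing $2\varepsilon/(1-\theta)$ and $M'=\lceil(1-\theta)/(2\varepsilon)\rceil^d$ points. There are $\binom{N+M'-1}{N}$ multisets of $N$ grid points, and all are separated. Choose an approximant in $\mathcal X$ for each.

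The approximants have maximum norm at most $1+\varepsilon$. Any two differ by at least $2\varepsilon/(1-\theta)-2\varepsilon>2\theta\varepsilon$. Their $\theta\varepsilon$-balls in $\mathcal X$ are thus disjoint and lie in the ball of radius $2$. Comparing volumes,
$$\prod_{R=1}^N\Big(1+\frac{M'-1}{R}\Big)=\binom{N+M'-1}{N}\le\Big(\frac2{\theta\varepsilon}\Big)^{\dim\mathcal X}.$$
By concavity of the logarithm,
$$\dim\mathcal X\ge\frac{M'-1}{M}\cdot\frac{\ln q}{\ln(2/(\theta\varepsilon))}\,\Lambda .$$
The coefficient of $\Lambda$ is independent of $N$ and tends to $(1-\theta)^d$ as $\varepsilon\to0$.

For a universal $B$, take $\mathcal X=\mathcal V$ and apply Lemma 1. For a universal design, the optimal $v$ is a linear state feedback, so it converges. It is also square integrable, so its limit is zero. Thus every steady state lies in $\mathcal X=\{x:Ax\in\operatorname{Im}(BH)\}$, whose dimension is at most $k+\dim\operatorname{Ker}(A)\le k+\alpha(A)$. ∎

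## 4 Inverse problem: system design

We build the steady-state space as a product of smaller spaces, each of which places some of the agents.

**Definition 2.** A subspace $Z\subseteq(\mathbb R^d)^{N'}$, $1\le N'\le R$, is an *$R$-block* if every list of $R$ points of $[0,1]^d$ has $N'$ members which, suitably ordered, form a vector within $\varepsilon$ of $Z$ in the maximum norm. Its *size* is $N'$ and its *rate* is $(\dim Z)/N'$.

By (5), we need an $R$-block of rate close to $c(R)$ for every $R$. Steps 1 and 2 provide these blocks. Step 3 assembles them and designs the system.

### 4.1 Step 1: blocks for crowded formations

**Proposition 1** (Sumset blocks). Let $\eta\in(0,1)$ and $\delta=\eta/(100d)$. For all sufficiently small $\varepsilon$ and all $R\ge M^{1-\delta}$, there is an $R$-block of rate at most $(1+\eta)^5c(R)$.

*Proof.* Round each point to the center of one of the $M$ cubes of side $1/q$ that contains it. This moves it by at most $\varepsilon$. We find a vector of the block exactly among the rounded points.

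**Part 1:** Suppose $M^{1-\delta}\le R\le M^{1+\delta}$. Put
$$\lambda=\ln(1+M/R),\qquad s=\Big\lfloor\frac{\ln M}{(1+\eta)^3\lambda}\Big\rfloor .$$
For large $M$ we have $M^{-\delta}/2\le\lambda\le2\delta\ln M$, and hence $5/\eta\le s\le M^{2\delta}$. Define
$$Z=\big\{(a_i+y_j)_{1\le i\le s,\ 1\le j\le s^2}:\ a_i,y_j\in\mathbb R^d\big\}.\tag{6}$$
Its size is $s^3$ and its dimension is $d(s+s^2-1)$. Its rate is at most
$$d\Big(\frac1s+\frac1{s^2}\Big)\le\frac{(1+\eta)d}{s+1}\le(1+\eta)^4c(R).$$

Suppose that a list of $R$ centers contains no vector of $Z$. Let $E_j$ be the set of centers occurring at least $j$ times, so that $R=\sum_{j\ge1}|E_j|$. Since $Z$ contains the constant vectors, $E_j$ is empty for $j\ge s^3$.

Put $\ell=\lceil s/j\rceil$. The set $E_j$ cannot contain $s^2$ disjoint translates of an $\ell$-point set, because using each point up to $j$ times would give a vector of $Z$.

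The ordered $\ell$-tuples of centers form at most $(\ell q^{\ell-1})^d=\ell^dM^{\ell-1}$ translation classes, as one sees by normalizing the minimum of each coordinate. Within a class, a tuple shares a point with at most $\ell^2$ tuples, including itself. By greedy selection, a class therefore contains fewer than $s^2\ell^2$ tuples of distinct points of $E_j$. If $|E_j|>\ell$, this gives
$$(|E_j|-\ell)^\ell\le s^2\ell^{d+2}M^{\ell-1}.$$
Now $s^{d+4}/M\le M^{-1/(1+\eta)}$ and $1/\ell\ge j/(s+j)$. So in all cases
$$|E_j|\le s+M\exp\Big(-\frac{j\ln M}{(1+\eta)(s+j)}\Big).$$
The exponential is at most $e^{-(1+\eta)\lambda j}$ for $j\le\eta s$, and at most $M^{-\eta/4}$ for $j>\eta s$. Summing over $j<s^3$,
$$R\le\frac{M}{e^{(1+\eta)\lambda}-1}+s^4+s^3M^{1-\eta/4}\le\frac R{1+\eta}+M^{8\delta}+M^{1-19\delta}.$$
Here we used $e^{(1+\eta)\lambda}-1\ge(1+\eta)(e^\lambda-1)=(1+\eta)M/R$. For large $M$ this contradicts $R\ge M^{1-\delta}$.

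**Part 2:** Suppose $R>M^{1+\delta}$. Put $R_0=\lfloor M^{1+\delta/2}\rfloor$ and $g=\lfloor R/(R_0+M)\rfloor$. Group equal centers into *bundles* of $g$. Fewer than $gM$ points are left over, so there are at least $R_0$ bundles. Take the block of Part 1 for $R_0$ and repeat each component $g$ times. This is an $R$-block of rate at most
$$(1+\eta)^4\frac{c(R_0)}g\le(1+\eta)^4\frac{M}{gR_0\ln q}.$$
As $M\to\infty$, both $gR_0/R$ and $c(R)R\ln q/M$ tend to $1$, uniformly in $R>M^{1+\delta}$. The claim follows. ∎

### 4.2 Step 2: blocks for sparse formations

Fix $\gamma\in(0,d)$ and $\eta\in(0,1)$. For $R\approx q^\gamma$ the rate to be attained is $d-\gamma$. Choose positive integers $r,s,\ell$ and a real number $\beta$ with
$$\frac rs<\beta<\gamma,\qquad\frac{(\ell-1)r}{\ell s}\ge\gamma-\frac\eta2,$$
and put $g=\ell s$. For $h\in\mathbb R^{r\times sd}$ define a subspace of $(\mathbb R^d)^g$ by
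$$Z_h=\{(a^1,\dots,a^\ell)\in(\mathbb R^{sd})^\ell:\ ha^1=\dots=ha^\ell\}.$$
It contains the constant vectors. If $\operatorname{rank}(h)=r$, then
$$\dim Z_h=gd-(\ell-1)r\le g(d-\gamma+\eta/2).\tag{7}$$

Let $\sigma$ be the power of $1/2$ with $\varepsilon/2<\sigma\le\varepsilon$. A *cell* is a closed dyadic subcube of $[0,1]^d$ of side $\sigma$. Given a constant $C$, a *pool of scale $\rho$* is a list of
$$N_\rho=\lceil C(\rho/\sigma)^\beta\rceil$$
cells in one dyadic cube of side $\rho\in[\sigma,1]$, such that each dyadic cube of side $\xi\in[\sigma,\rho]$ contains at most $N_\rho(\xi/\rho)^\beta$ of them.

**Lemma 2** (Random constraints). For every $p\in(0,1)$ there are $C\ge1$ and $\tau\in(0,1/2)$, independent of $\varepsilon$, such that every pool has the following properties. Call a sublist *large* if it omits at most $\tau N_\rho$ members.

(a) Every large sublist has $g$ members whose centers are within $\tau\rho$ of one another.

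(b) Let $h$ have independent standard normal entries. Outside an event of probability at most $p$, the matrix $h$ is *good* for the pool, in the following sense. For every large sublist and every $y\in(\mathbb R^d)^g$ with $\|y\|_\infty\le\tau\rho$, one can choose $g$ members of the sublist, and a point in each, that form a vector of $y+Z_h$.

*Proof.* The space $Z_h$ is invariant under dilations and common translations. So we may assume $\rho=1$, replacing $\sigma$ by $\sigma/\rho$. Let $\kappa$ be a power of $1/2$, to be fixed in Part 2, and put
$$\tau=\frac{\kappa}{8gd},\qquad C=2g\tau^{-d}.$$
A large sublist has at least $g\tau^{-d}$ members, so (a) follows from the pigeonhole principle. We prove (b) in three parts.

**Part 1:** We split the pool into $g$ similar parts. In each dyadic cube of side $\max(\kappa,\sigma)$, discard fewer than $g$ members so that a multiple of $g$ remains. At most $g\kappa^{-d}\le N_\rho/2$ members are lost. Order the rest so that the members in any dyadic cube are consecutive, and deal them cyclically into $g$ *hands*.

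Each hand has at least $N_\rho/(2g)$ members. A dyadic cube of side $\xi\ge\sigma$ contains at most $N_\rho\xi^\beta/g+1\le2N_\rho\xi^\beta/g$ members of any hand. Let $\mu_i$ be the average of the uniform probability measures on the cells of hand $i$. Then
$$\mu_i(D)\le4\xi^\beta\quad\text{for every dyadic cube }D\text{ of side }\xi.\tag{8}$$
For $\xi<\sigma$ this follows from uniformity within cells and $\beta<d$.

The measures $\mu_1,\dots,\mu_g$ give the same mass to each dyadic cube of side $\kappa$. Let $\mu_0$ spread that mass uniformly over each such cube. It also satisfies (8). On $[0,1]^{sd}$ define
$$\nu_0=\mu_0^{\otimes s},\qquad\nu_j=\mu_{(j-1)s+1}\otimes\dots\otimes\mu_{js}\quad(1\le j\le\ell).$$
Each of these gives mass $O(\xi^{s\beta})$ to any ball of radius $\xi$. The implied constants in this proof depend only on $d,r,s,\beta$.

**Part 2:** We compare the image measures $h\nu_j$ and $h\nu_0$. Put $\nu=\nu_j-\nu_0$. Almost surely $h$ has full rank, and $h\nu$ then has a density $\varphi$. For $\omega\in\mathbb R^r$,
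$$\mathbb E\,e^{\mathrm i\omega^\top h(a-a')}=e^{-\|\omega\|_2^2\|a-a'\|_2^2/2}.$$
Plancherel's theorem and integration in $\omega$ give
$$\mathbb E\int\varphi^2=(2\pi)^{-r/2}\iint\|a-a'\|_2^{-r}\,d\nu(a)\,d\nu(a').\tag{9}$$
To bound this integral, let $\theta\in(0,1)$. Since $s\beta>r$, summing over dyadic shells gives
$$\iint_{\|a-a'\|_2<\theta}\|a-a'\|_2^{-r}\,d|\nu|\,d|\nu|=O(\theta^{s\beta-r}),$$
which also justifies the exchange of integrals in (9). The truncated kernel $\min(\|a-a'\|_2^{-r},\theta^{-r})$ has Lipschitz constant $r\theta^{-r-1}$ in $a$, and $\nu$ gives zero mass to every dyadic cube of side $\kappa$. Hence
$$\mathbb E\int\varphi^2=O\big(\theta^{s\beta-r}+\kappa\theta^{-r-1}\big).$$

The support of $\varphi$ lies in a box whose side lengths are the sum norms of the rows of $h$. Its expected volume is at most $(sd)^r$. By the Cauchy–Schwarz inequality,
$$\mathbb E\int|\varphi|\le(sd)^{r/2}\Big(\mathbb E\int\varphi^2\Big)^{1/2}.$$
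Choose $\theta$, and then $\kappa$, so that this is at most $p/(2\ell)$. By Markov's inequality, outside an event of probability at most $p$ the total variation norms satisfy
$$\sum_{j=1}^\ell\|h\nu_j-h\nu_0\|<\tfrac12.\tag{10}$$

**Part 3:** We show that (10) makes $h$ good. Fix a large sublist and $y=(y^1,\dots,y^\ell)$ with $\|y\|_\infty\le\tau$. For each hand, form the union of its cells that belong to the sublist. Let $\Omega_j$ be the product of these unions over the $s$ hands that define $\nu_j$. At most $\tau N_\rho$ members are omitted in total, so $\sum_j\nu_j(\Omega_j^c)\le2g\tau$.

The measure $\nu_0$ is a mixture of uniform measures on cubes of side $\kappa$. Translation by $y^j$ therefore changes the $\nu_0$-mass of any set by at most $sd\tau/\kappa$. Consequently,
$$\nu_0\{a:h(a+y^j)\notin h\Omega_j\}\le\frac{sd\tau}{\kappa}+\|h\nu_j-h\nu_0\|+\nu_j(\Omega_j^c).$$
The right sides sum to at most $\frac18+\frac12+\frac14<1$. So there are $a$ and $a^j\in\Omega_j$ with $h(a^j-y^j)=ha$ for all $j$. Thus $(a^1,\dots,a^\ell)\in y+Z_h$. Its $g$ points come from different hands, hence from different members of the sublist. ∎

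Some constraints may fail, and which ones fail depends on the formation. The next lemma supplies a few extra dimensions that can absorb any small set of failures.

**Lemma 3** (cf. [16]). For every $\theta\in(0,1)$ there is $\zeta>0$ such that each $\mathbb R^b$ has a subspace $Y$, with $\dim Y\le\theta b$, having the following property. If $|S|\le\zeta b$, then every $y_S\in\mathbb R^S$ extends to some $y\in Y$ with $\|y\|_\infty\le\|y_S\|_\infty$.

*Proof.* Kashin's theorem [16] (see also [17, Chapter 6]) gives a constant $C_\theta$ and, for every $b$, a subspace $U\subseteq\mathbb R^b$ of dimension at least $(1-\theta)b$ on which $\sqrt b\,\|f\|_2\le C_\theta\|f\|_1$. Put $Y=U^\perp$ and $\zeta=1/(4C_\theta^2)$.

For $f\in U$ we have $\|f_S\|_1\le\sqrt{|S|}\,\|f\|_2\le\|f\|_1/2$, so $\|f_S\|_1\le\|f_{S^c}\|_1$. The functional $f_{S^c}\mapsto-y_S^\top f_S$ is therefore well defined, with norm at most $\|y_S\|_\infty$ for the sum norm. A Hahn–Banach extension gives $y_{S^c}$ with $\|y_{S^c}\|_\infty\le\|y_S\|_\infty$ and $y\perp U$. ∎

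**Proposition 2** (Projection blocks). Let $\gamma\in(0,d)$ and $\eta\in(0,1)$. For all sufficiently small $\varepsilon$ and all $R\ge q^\gamma$, there is an $R$-block of rate at most $d-\gamma+\eta$.

*Proof.* **Part 1:** We construct the block. Take $\zeta$ from Lemma 3 with $\theta=\eta/(2d)$, and take $C,\tau$ from Lemma 2 with $p=4^{-1/\zeta}$. Put
$$j_0=\log_2(1/\sigma),\qquad N_1=\lceil C\sigma^{-\beta}\rceil,\qquad b=2dj_0N_1+1.$$
There are $j_0+1$ scales and $2^{dj_0}$ cells, so there are at most $(j_0+1)2^{dj_0N_1}\le2^{b-1}$ pools.

Draw independent Gaussian matrices $h_1,\dots,h_b$. For a given pool, the probability that at least $\zeta b$ of them fall in the exceptional event of Lemma 2 is at most $2^bp^{\zeta b}=2^{-b}$. We can therefore fix full-rank matrices such that, for every pool, fewer than $\zeta b$ of them fail to be good. With $Y$ from Lemma 3, define
$$Z=(Z_{h_1}\times\dots\times Z_{h_b})+Y\otimes\mathbb R^{gd}.$$
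Its size is $bg$. By (7), its rate is at most $d-\gamma+\eta/2+\theta d=d-\gamma+\eta$.

**Part 2:** We extract pools from a given list of $R$ points. Replace each point by a cell containing it. While at least $N_1$ cells remain, choose a smallest dyadic cube, of side $\rho\ge\sigma$, that contains at least $C(\rho/\sigma)^\beta$ of them. One exists because the unit cube qualifies. Remove $N_\rho$ of its cells. By minimality of the cube, they form a pool.

For some scale $\rho$, the pools of that scale hold at least $(R-N_1)/(j_0+1)$ cells. Give each of these pools $\lceil\tau N_\rho/g\rceil$ *slots*. For small $\varepsilon$, the number of slots is at least
$$\frac{\tau(R-N_1)}{g(j_0+1)}\ge b,$$
because $R\ge q^\gamma$, $N_1=O(q^\beta)$ and $j_0=O(\ln q)$. Each slot will use $g$ members of its pool. So whenever a slot is about to be filled, the unused members of its pool form a large sublist.

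Go through $b$ slots in turn, assigning to each an unused index $i\in\{1,\dots,b\}$. Whenever possible, choose $i$ so that $h_i$ is good for the pool of that slot. The first time this is impossible, fewer than $\zeta b$ indices remain. Hence the set $S$ of indices whose matrix is not good for the assigned pool has $|S|<\zeta b$.

**Part 3:** We fill the slots, starting with those in $S$. For $i\in S$, use Lemma 2(a) to choose $g$ unused members with nearby centers, and let $a_i\in(\mathbb R^d)^g$ be the vector of these centers. Subtracting the first center from every component gives $y_i$ with $\|y_i\|_\infty\le\tau\rho$ and $a_i\in y_i+Z_{h_i}$.

Apply Lemma 3 to each of the $gd$ coordinates. This extends $(y_i)_{i\in S}$ to $y=(y_1,\dots,y_b)\in Y\otimes\mathbb R^{gd}$ with $\|y\|_\infty\le\tau\rho$. For each $i\notin S$ in turn, goodness of $h_i$ provides $a_i\in y_i+Z_{h_i}$ from unused members.

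Then $(a_1,\dots,a_b)\in Z$. Its components lie in the cells of $bg$ different members of the original list, and so are within $\sigma\le\varepsilon$ of those members. ∎

### 4.3 Step 3: design of the input matrix, the exogenous system and its initial state

**Theorem 2** (Design of the steady-state space). For every $\eta\in(0,1)$ there is $\varepsilon_0(d,\eta)>0$ with the following property. For all $\varepsilon\le\varepsilon_0$ and all $N\ge1$, some subspace $\mathcal X\subseteq\mathbb R^{n}$ of dimension at most $(1+\eta)\Lambda$ contains, for every $x_{df}\in[0,1]^n$, a vector $x$ with $\operatorname{dist}(x,x_{df})\le\varepsilon$.

*Proof.* As $\eta$ is arbitrary, it suffices to obtain the factor $(1+\eta)^5$. We claim that, for small $\varepsilon$, every $R\ge1$ has an $R$-block of rate at most $(1+\eta)^5c(R)$. Proposition 1 covers $R\ge M^{1-\delta}$.

For smaller $R$, put $\gamma_R=\log_qR$, so that $c(R)\ge d-\gamma_R\ge\delta$. Let $\eta'=\eta\delta/2$, and let $\gamma$ be the largest multiple of $\eta'$ not exceeding $\gamma_R$. If $\gamma=0$, use the block $\mathbb R^d$ of size one. Otherwise use Proposition 2 with $\gamma$ and $\eta'$. The rate is at most
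$$d-\gamma_R+2\eta'\le(1+\eta)c(R).$$
Only finitely many values of $\gamma$ occur, so one threshold for $\varepsilon$ serves all $R$. This proves the claim.

Put $R_1=N$. While $R_i>0$, take such an $R_i$-block $Z_i$, and subtract its size from $R_i$ to obtain $R_{i+1}$. Let $\mathcal X=\prod_iZ_i$. Given a formation, apply Definition 2 successively to the points not yet used. This yields the required vector of $\mathcal X$. Since $c$ is decreasing,
$$\dim\mathcal X\le(1+\eta)^5\sum_i(R_i-R_{i+1})\,c(R_i)\le(1+\eta)^5\sum_{R=1}^Nc(R)=(1+\eta)^5\Lambda.\qquad∎$$

We now realize $\mathcal X$ by an optimal control. Let the columns of $X\in\mathbb R^{n\times z}$ be a basis of $\mathcal X$. By the Hautus test, $(A,B_0)$ is stabilizable for a generic $B_0\in\mathbb R^{n\times\alpha(A)}$, and adding integrators at the inputs preserves stabilizability. So there are $\Gamma_1,\Gamma_2$ for which
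$$A_e=\begin{bmatrix}A&B_0\\ \Gamma_1&\Gamma_2\end{bmatrix}$$
is Hurwitz. As in [5], the input matrix has one part that holds the formations and one that controls the remaining modes.

**Theorem 3** (Design of the system). Let $\mathcal X$ be as in Theorem 2, let $Q_0\succeq0$ satisfy $Q_0X=0$, and put $k=z+\alpha(A)$. For all sufficiently small $\vartheta\ge0$, the following design and its input matrix are universal:
$$B=[\,B_0\ \ {-AX}\,],\quad H=G=I_k,\quad K=0,\quad F_1=\begin{bmatrix}\Gamma_1\\0\end{bmatrix},\quad F_2=\begin{bmatrix}\Gamma_2&-\Gamma_1X\\0&0\end{bmatrix},\quad Q=\vartheta Q_0.\tag{11}$$

*Proof.* Split $w=(w_a,w_b)$ and $v=(v_a,v_b)$, with $w_b,v_b\in\mathbb R^z$, and put $e=(x-Xw_b,\ w_a)$. Then
$$\dot e=A_ee+B_ev,\qquad\dot w_b=v_b,\qquad B_e=\begin{bmatrix}0&-X\\I&0\end{bmatrix}.$$
The feedback $v=(0,-w_b)$ stabilizes this system, and $(A,B)$ is stabilizable because $(A,B_0)$ is.

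Since $QX=0$, the index (3) depends only on $e$ and $v$. As $A_e$ is Hurwitz, the optimal control is $v=-B_e^\top Pe$, where $P$ is the stabilizing Riccati solution and $A_c=A_e-B_eB_e^\top P$ is Hurwitz. Comparison with $v=0$ gives $P=O(\vartheta)$. Thus $e\to0$ and $x\to Xw_b(\infty)$, where
$$w_b(\infty)=w_b(0)+[\,0\ \ I_z\,]\,B_e^\top PA_c^{-1}\begin{bmatrix}x(0)-Xw_b(0)\\w_a(0)\end{bmatrix}.\tag{12}$$
For fixed $x(0)$ and $w_a(0)$, this is an affine function of $w_b(0)$ with linear part $I_z+O(\vartheta)$. It is onto for small $\vartheta$. Hence every vector of $\mathcal X$ is the limit for a suitable $w(0)$. ∎

Combining Theorems 1–3 gives the main result.

**Corollary 1** (Minimal inputs and minimal exogenous dimension). For every $\eta\in(0,1)$ there is $\varepsilon_0(d,\eta)>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $N\ge1$ and all $A\in\mathbb R^{Nd\times Nd}$,
$$(1-\eta)\Lambda\le m^*\le(1+\eta)\Lambda+\alpha(A),\qquad|k^*-\Lambda|\le\eta\Lambda+\alpha(A).$$

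**Remark 2.** If $(A,B)$ must be controllable, as in [5], choose $B_0$ with $(A,B_0)$ controllable. The same bounds then hold with $\alpha(A)$ replaced by the largest geometric multiplicity among all eigenvalues of $A$.

**Algorithm 1** System design for all formations within tolerance $\varepsilon$

1. Construct $\mathcal X$ by Theorem 2 and the matrices by (11). This is done once.
2. Given $x_{df}$, assign its points to the blocks in turn, obtaining a vector $Xw_b(\infty)\in\mathcal X$.
3. Given $x(0)$, set $w_a(0)=0$ and solve (12) for $w_b(0)$.

## 5 Illustrative examples

In Cases 1 and 2 the network is any connected Laplacian network, so $\alpha(A)=d$. Since $c(R)\ge d/2$ for $R\le\sqrt M$, we have $\Lambda\to\infty$ whenever $N\to\infty$ and $\varepsilon\to0$. Corollary 1 then gives $m^*\sim k^*\sim\Lambda$.

**Case 1** has $N=M$, so that the tolerance is about half the spacing of evenly spread agents. Then
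$$m^*\sim k^*\sim\log_q\binom{2N}{N}\sim\frac{2dN}{\log_2N}.$$
A vanishing fraction of the $Nd$ inputs holds every shape at this resolution.

**Case 2** has $\varepsilon=N^{-a}$ with $a>0$ fixed. Stirling's formula gives
$$m^*\sim k^*\sim\begin{cases}(d-1/a)\,N,&a>1/d,\\[2pt] 2^{-d}(1/a-d)\,N^{ad},&a<1/d.\end{cases}$$
For example, planar formations with tolerance $1/N$ need asymptotically half of the $2N$ inputs. For a fixed, sufficiently small tolerance, Corollary 1 shows that $m^*$ and $k^*$ have order $\log N$.

**Case 3** controls only a set of leaders, each with $d$ inputs, and allows the interactions to be designed with signed weights. Let $N\ge M$. Use the blocks of Proposition 1 until fewer than $M^{1-\delta}$ agents remain, and make the remaining agents leaders. In each block (6), the agents $(i,1)$ and $(1,j)$ are leaders. All leaders are single integrators, and the other agents obey
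$$\dot x_{ij}=(x_{i1}-x_{ij})+(x_{1j}-x_{ij})-(x_{11}-x_{ij}).$$
In a bundle, one representative plays this role and the others follow it with weight one.

Steering the leaders to their positions brings each block to any desired vector of its subspace, and every follower has at most three neighbors. There are at most $(1+\eta)^5\Lambda/d+M^{1-\delta}$ leaders, while $\Lambda\ge M/\log_2q$. By Theorem 1, the least number of leaders of a stabilizable linear network that holds all formations is therefore $(1+o(1))\Lambda/d$ as $\varepsilon\to0$. For $N=M$ it is
$$(2+o(1))\,\frac N{\log_2N}$$
in every fixed dimension.

## 6 Conclusion

We have determined the asymptotically minimal number of inputs with which a stabilizable linear multi-agent system holds every unlabeled formation in a cube within a small tolerance. Up to the term $\alpha(A)$, it is asymptotic to $\log_q\binom{N+q^d}{N}$. No control law can do with asymptotically fewer inputs, and one intrinsic optimal control with one exogenous system attains the bound.

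The results give no practical estimate of $\varepsilon_0$, and the blocks of Step 2 are obtained probabilistically. Explicit blocks for sparse formations remain to be found. It also remains to determine the number of leaders needed when all interaction weights must be positive.
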